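\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwIn}{Initial condition}
\SetKwInput{KwResult}{Outcome}
\SetAlgorithmName{Strategy}{strategy}{List of strategies}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EG}{\mathbf{E}_{\mathcal G}}
\newcommand{\rc}{r_{\mathrm{comm}}}
\newcommand{\rs}{r_{\mathrm{sense}}}

\begin{document}

\title{Distance Versus Time in Random Planar Target Assignment: Lower Bounds and Order-Optimal Decentralized Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $n$ robots must occupy $n$ static targets, with all locations independent and uniform in the unit square. We ask how small a decentralized strategy can make the total distance $D_n$ and the total completion time $T_n$, which is the sum of the final arrival times. The robots are labeled, share a clock, know $n$ and their own positions, and exchange unrestricted messages without delay inside each component of the communication graph. For all communication and sensing radii and every weight $0<\lambda\le1$, we prove that the best value of $\E[D_n+\lambda T_n]$ is, within absolute constant factors,
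\[
\sqrt{n\log n}+\frac1{\rs}+\min\Big\{\frac{\lambda}{\rc},\ \frac{\sqrt n\,\log n}{\sqrt{\log(2/\lambda)}}\Big\}.
\]

The lower bound covers every strategy in this model. The expected completion time can stay within a constant factor of the centralized optimum if and only if both radii are $\Omega(1/\sqrt{n\log n})$, a factor $\log n$ below the connectivity radius. The factor tends to one when both radii are of larger order. If robots communicate only on contact, a factor of order $\sqrt{\log n}$ in time is unavoidable, and constant-factor distance optimality costs a factor polynomial in $n$ in time. We also determine the order of the optimal cost when signals have unlimited range but finite speed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper determines what limited communication and sensing cost a team of interchangeable robots that must spread over a random set of targets in the plane. Performance is measured by the total distance traveled, $D_n$, and the total completion time, $T_n$. A central planner minimizes both at once by sending the robots along an optimal matching, whose length $D_n^*$ is of order $\sqrt{n\log n}$ in the unit square. A decentralized team has to choose between them. A robot that commits to a target early may choose badly, and a robot that waits for news from far away loses time.

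The problem comes from Yu, Chung, and Voulgaris \cite{YCV15}. They showed that the centralized optimum is attainable with high probability once the communication radius $\rc$ and the sensing radius $\rs$ exceed a constant multiple of $\sqrt{\log n/n}$. For arbitrary $\rc$ and known targets, they gave a rendezvous strategy that travels $D_n^*+O(1/\rc)$ but has $T_n$ of order $n$. They also gave hierarchical strategies with $T_n$ of order $\sqrt{n\log n}+\sqrt n/\rc$. Their analysis leaves open whether any such loss in time is necessary. Smith and Bullo \cite{SB07,SB09} proved lower bounds on the time of the last arrival, within restricted classes of algorithms. Further distributed assignment methods appear in \cite{BYCH17,CNRE17}, and total travel is compared with total active time for dispersion on grids in \cite{AB24}. We know of no earlier lower bound, valid for all strategies, showing that limited communication changes the order of $\E[T_n]$.

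The centralized benchmark is the theorem of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT84}. Analytic proofs are given in \cite{AST19,BL21}, and the leading constant on the torus was recently identified in \cite{AGGT26}. Matching inside nested dyadic squares is a classical construction of length $O(\sqrt n\log n)$. Its stationary version is studied by Holroyd, Pemantle, Peres, and Schramm \cite{HPPS09}, who also show that translation-invariant matchings of two independent planar Poisson processes have infinite mean length. When one point set arrives online, the order $\sqrt{n\log n}$ is still attainable \cite{HPZ21,Kan21}. Ignorance of future points therefore costs only a constant factor, and we will see that ignorance of distant points costs more. In the networking literature, the spread of information among randomly moving agents is analyzed in \cite{PPPU11}, and controlled motion is used to support communication in \cite{GLMRY04}.

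We make three contributions, all for independent uniform locations and for the model of Section~\ref{sec:model}. First, we prove a dichotomy. Every strategy either has $\E[T_n]=\Omega(1/\rc)$ or satisfies
\[
\E[D_n+\lambda T_n]=\Omega\Big(\frac{\sqrt n\,\log n}{\sqrt{\log(2/\lambda)}}\Big)\qquad\text{for all }0<\lambda\le1 .
\]
The reason is as follows. An optimal matching corrects the imbalances at all $\Theta(\log n)$ length scales together, so that the corrections partly cancel. Without fast communication, large scales cannot be corrected early. Small scales cannot be corrected late unless many robots wait. Different scales are thus corrected at different times, and their costs add. The main obstacle in the proof is that robots can build long relay lines at adaptively chosen places, and that the absence of such a line also carries information.

Second, we construct strategies that match the lower bound for all values of $n$, $\rc$, $\rs$, and $\lambda$ (Theorem~\ref{t:main}). One of them keeps a small fraction of the robots in a temporary relay network. It reduces the term $\sqrt n/\rc$ of \cite{YCV15} to $1/\rc$. Its expected distance and time are both $(1+o(1))\E[D_n^*]$ when both radii are $\omega(1/\sqrt{n\log n})$. This includes radii at which almost every robot initially has no neighbor and sees no target.

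Third, we show that the loss is not peculiar to short radii. Suppose that all targets are known and that signals have unlimited range but travel at $v\ge1$ times the speed of the robots. Then the best $\E[T_n]$ is of order $\sqrt{n\log n}+\sqrt n\log n/\sqrt{\log(2v)}$ (Theorem~\ref{t:signal}). In particular, no fixed signal speed permits a constant approximation ratio.

Section~\ref{sec:prelim} collects the matching estimates that we need, and Section~\ref{sec:model} defines the problem. Lower bounds are proved in Section~\ref{sec:lower}. Sections~\ref{sec:hier} and~\ref{sec:near} construct the strategies and assemble the main theorems. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural. Depending on its argument, $|\cdot|$ is a Euclidean norm, a cardinality, or an area. The letters $c$ and $C$ are positive absolute constants that may change from line to line. The symbols $O$, $\Omega$, and $\Theta$ hide only absolute constants. We write $\delta_x$ for the unit mass at $x$, and $\epsilon_i$ or $\epsilon_z$ for independent uniform random signs. We use the Chernoff bound in the following form: a binomial variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.

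\subsection{Optimal Matching}
For points $x_1^0,\ldots,x_n^0$ and $y_1^0,\ldots,y_n^0$ in the plane, let $D_n^*=\min_\sigma\sum_i|x_i^0-y^0_{\sigma(i)}|$, where $\sigma$ ranges over permutations. Kantorovich--Rubinstein duality \cite{Vil03} states that
\begin{equation}\label{eq:kr}
D_n^*=\sup\Big\{\sum_i f(x_i^0)-\sum_i f(y_i^0):\ f\text{ is 1-Lipschitz}\Big\}.
\end{equation}

\begin{theorem}[Optimal Matching \cite{AKT84,BL21}]\label{t:akt}
If $n\ge2$ and the $2n$ points are independent and uniform in the unit square, then $\E[D_n^*]=\Theta(\sqrt{n\log n})$.
\end{theorem}

To measure the imbalance of a signed measure $\rho$ at scales up to $R$, we use the norm
\[
\|\rho\|_R:=\sup\Big\{\int f\,d\rho:\ f\text{ is 1-Lipschitz on }\mathbb R^2,\ |f|\le R\Big\}.
\]

\subsection{Random Charges on a Grid}
We need two variants of Theorem~\ref{t:akt} that involve only a limited range of scales. Their proofs follow the Fourier and Lipschitz truncation methods of \cite{AST19,BL21}.

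\begin{lemma}\label{l:gridup}
Let $b\ge2$ be an integer, and let $\xi_z$, $z\in\{0,\ldots,b-1\}^2$, be random variables with $\E[(\sum_z a_z\xi_z)^2]\le\tau^2\sum_z a_z^2$ for all real $a_z$. Then
\[
\E\Big[\sup_f\sum_z\xi_zf(z)\Big]\le C\tau b^2\sqrt{\log b},
\]
where $f$ ranges over 1-Lipschitz functions with $f(0)=0$.
\end{lemma}
\pf The Laplacian of the $b\times b$ grid graph has a real orthonormal eigenbasis indexed by $k\in\{0,\ldots,b-1\}^2$, with eigenvalues
\[
\gamma_k=4\sin^2\frac{\pi k_1}{2b}+4\sin^2\frac{\pi k_2}{2b}\ge\frac{4|k|^2}{b^2}.
\]
Let $\hat f_k$ and $\hat\xi_k$ be the coefficients in this basis. We have $\E[\hat\xi_k^2]\le\tau^2$ and $|\hat f_0|\le\sqrt2\,b^2$. The graph has fewer than $2b^2$ edges, so $\sum_k\gamma_k\hat f_k^2\le2b^2$. By the Cauchy--Schwarz inequality,
\[
\sum_z\xi_zf(z)\le\sqrt2\,b^2|\hat\xi_0|+\sqrt2\,b\Big(\sum_{k\ne0}\hat\xi_k^2/\gamma_k\Big)^{1/2}.
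\]
Since $\sum_{k\ne0}1/\gamma_k=O(b^2\log b)$, Jensen's inequality finishes the proof. \qed

\begin{theorem}[Lipschitz Truncation \cite{AF84,Ste70}]\label{t:trunc}
Let $\varphi$ be a smooth function on a flat square torus, and let $\varphi^*$ be the Hardy--Littlewood maximal function of $|\nabla\varphi|$. Then $|\nabla\varphi|\le\varphi^*$ and $\int(\varphi^*)^4\le C\int|\nabla\varphi|^4$. For every $\alpha>0$, some $C\alpha$-Lipschitz function agrees with $\varphi$ on $\{\varphi^*\le\alpha\}$. The constants do not depend on the side of the torus.
\end{theorem}

\begin{lemma}\label{l:gridlow}
Let $M\ge4$ be an even integer and let $\ell>0$. For finitely many weights $\omega_z\ge0$, $z\in\ell\mathbb Z^2$,
\[
\E\Big\|\sum_z\epsilon_z\omega_z\delta_z\Big\|_{M\ell}\ge c\,\ell\sqrt{\log M}\,\sum_z\omega_z .
\]
\end{lemma}
\pf By scaling, take $\ell=1$. Let $\mathcal L$ be the set of 1-Lipschitz functions of mean zero on the torus $(\mathbb R/M\mathbb Z)^2$. For weights on the $M^2$ integer points of this torus, put
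\[
\Phi(\omega)=\E\Big[\sup_{f\in\mathcal L}\sum_z\epsilon_z\omega_zf(z)\Big].
\]
We first show that unit weights give $\Phi(\mathbf 1)\ge cM^2\sqrt{\log M}$.

Consider the Fej\'er kernel
\[
F(x)=M^{-2}\sum_{|k_1|,|k_2|<M/2}a_ke^{2\pi\mathrm i k\cdot x/M},\qquad a_k=\Big(1-\frac{2|k_1|}M\Big)\Big(1-\frac{2|k_2|}M\Big).
\]
It is even and nonnegative, and it has integral one. Let $V$ solve $-\Delta V=F-M^{-2}$. Since $a_k\ge1/4$ when $|k_1|,|k_2|\le M/4$,
\[
S^2:=\int|\nabla V|^2=\sum_{k\ne0}\frac{a_k^2}{4\pi^2|k|^2}\ge c\log M .
\]
Set $\varphi(x)=\sum_z\epsilon_zV(x-z)$. All frequencies of $|\nabla V|^2$ satisfy $|k_1|,|k_2|<M$. Hence, for every $x$,
\[
\E|\nabla\varphi(x)|^2=\sum_z|\nabla V(x-z)|^2=S^2,
\]
and expanding the fourth power gives $\E|\nabla\varphi(x)|^4\le3S^4$.

Let $g$ be the function supplied by Theorem~\ref{t:trunc}. The gradients of $g$ and $\varphi$ agree almost everywhere on $\{\varphi^*\le\alpha\}$, so
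\[
\int\nabla g\cdot\nabla\varphi\ge\int|\nabla\varphi|^2-\int_{\{\varphi^*>\alpha\}}\big(|\nabla\varphi|^2+C\alpha|\nabla\varphi|\big)\ge\int|\nabla\varphi|^2-\frac C{\alpha^2}\int|\nabla\varphi|^4 .
\]
If $\alpha$ is a large constant times $S$, the expectation of the right side is at least $M^2S^2/2$. Integration by parts turns the left side into $\sum_z\epsilon_z(F*g-\bar g)(z)$, where $\bar g$ is the mean of $g$. Because $(F*g-\bar g)/(C\alpha)\in\mathcal L$, we obtain $\Phi(\mathbf 1)\ge cM^2S$.

The function $\Phi$ is convex, positively homogeneous, and invariant under integer translations of the torus. Averaging $\omega$ over these translations gives $\Phi(\omega)\ge c\sqrt{\log M}\sum_z\omega_z$.

Finally, divide $\mathbb Z^2$ into $M\times M$ blocks, and sort the blocks into four classes by the parities of their two indices. Keep a class that carries at least a quarter of the weight. By Jensen's inequality, discarding the other classes does not increase the expected norm. Choose a function from $\mathcal L$ separately on each remaining block. These functions are bounded by $M$, and the blocks are more than $M$ apart. After division by two, they therefore form a single 1-Lipschitz function, which extends to the plane with absolute value at most $M$. The expected norm is thus at least half the sum of $\Phi$ over the remaining blocks. \qed

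\section{Distance and Time in Target Assignment}\label{sec:model}
We use the setting of \cite{YCV15}. A lower bound requires a precise notion of strategy, which we add here.

\subsection{Problem Statement}
Let $n\ge2$. The initial locations $X^0=(x_1^0,\ldots,x_n^0)$ of robots $a_1,\ldots,a_n$ and the targets $Y^0=(y_1^0,\ldots,y_n^0)$ are independent and uniform in $Q=[0,1)^2$. Each robot knows $n$, the parameters of the model, its own label and position, and the time. The robots may share a random seed that is independent of $(X^0,Y^0)$.

\subsubsection*{Motion model} The position $x_i(t)$ of $a_i$ changes at speed at most one, and collisions are ignored. The strategies that we construct use only the speeds zero and one.

\subsubsection*{Target-sensing model} A robot records every target that comes within distance $\rs>0$ of it. Its {\em history} consists of its label, its path so far, its records, and all messages that it has received.

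\subsubsection*{Range model of communication} Two robots are adjacent in the graph $G(t)$ if they are within distance $\rc\ge0$ at time $t$. Communication takes place in periodic {\em rounds}, the first at $t=0$. At a round, the robots in each component of $G(t)$ pool their histories. The strategy may choose an arbitrarily short period, and our lower bounds do not depend on it. When $\rc=0$, robots communicate only if they are at the same point, and we read $1/\rc$ as $\infty$. This model is in force unless we say otherwise.

\subsubsection*{Signal model of communication} Here the range is unlimited and signals have speed $v\ge1$. At a round at time $t$, robot $a_i$ receives the history that $a_k$ had just before a round at time $t'\le t$ whenever $|x_i(t)-x_k(t')|\le v(t-t')$.

A {\em strategy} is a measurable rule by which, after each round, a robot selects its path until the next round from its history and the seed. The strategy is {\em admissible} if, almost surely, the robots eventually rest forever on distinct targets. Let $t_i^f$ be the earliest time after which $a_i$ never moves. A robot may continue to relay messages after $t_i^f$. The total distance and the total completion time are
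\[
D_n=\sum_i\int_0^{t_i^f}|\dot x_i(t)|\,dt,\qquad T_n=\sum_it_i^f .
\]
They satisfy $D_n^*\le D_n\le T_n$, and a central planner achieves equality in both places.

\begin{problem}[Distance--Time Tradeoff]\label{p:main}
For $0<\lambda\le1$, determine
\[
J_\lambda:=\inf\E[D_n+\lambda T_n],
\]
where the infimum is over all admissible strategies.
\end{problem}

The weight $\lambda$ is the price of time relative to the price of motion. Note that $J_1$ is within a factor of two of $\inf\E[T_n]$.

\subsection{Rescaled Units}
Theorems are stated for the unit square. Lemmas, strategies, and their analyses use units in which lengths and times are multiplied by $L=\sqrt n$. Speeds are then unchanged, and $Q=[0,L)^2$ holds one robot and one target per unit area on average. We write
\[
r=L\rc,\quad s=L\rs,\quad D=LD_n,\quad T=LT_n,\quad D^*=LD_n^* .
\]
In these units $\E[D^*]=\Theta(n\sqrt{\log n})$.

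\section{Lower Bounds for Arbitrary $\rc$ and $\rs$}\label{sec:lower}
We first isolate a weak form of locality and show that it is expensive. We then show that every strategy with small $\rc\E[T_n]$ has this property.

\subsection{The Cost of Locality}
For $\ell>0$, call the closed squares of side $\ell/2$ centered at the points of $\ell\mathbb Z^2$ {\em plateaus}, and let $\Pi$ be their union. Let $\psi:\mathbb R\to\mathbb R$ equal $k\ell$ on $[k\ell-\ell/4,k\ell+\ell/4]$ for each integer $k$, with linear interpolation between these intervals. Applying $\psi$ to both coordinates gives a 2-Lipschitz map $\Psi$ that sends each plateau to its center.

We call a strategy {\em local at $(t,\ell)$} if there is a $\sigma$-field $\mathcal F$ that determines $Y^0$, a region $U\subset\Pi\cap Q$, and a set $I$ of labels, such that:
\begin{enumerate}
\item[{\em i)}] given $\mathcal F$, the points $x_i^0$, $i\in I$, are independent and uniform in $U$;
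\item[{\em ii)}] $\Psi(x_i(t))=\Psi(x_i^0)$ for $i\in I$, and $\sum_{i\notin I}\delta_{\Psi(x_i(t))}$ is $\mathcal F$-measurable;
\item[{\em iii)}] $\E|I|\ge n/128$.
\end{enumerate}
Informally, the random placement of a constant fraction of the robots has had no effect beyond their own plateaus by time $t$. The remaining robots may have communicated over any distance. Let $\mu_t=\sum_i\delta_{x_i(t)}$ and $\nu=\sum_i\delta_{y_i^0}$.

\begin{lemma}\label{l:snap}
Suppose that a strategy is local at $(t,\ell)$ with $\ell\ge2$. If $M\ge4$ is even and $R=M\ell$, then
\[
\E\|\mu_t-\nu\|_R\ge c\,n\sqrt{\log M}-R\sqrt n .
\]
\end{lemma}
\pf Put $z_i=\Psi(x_i^0)\in\ell\mathbb Z^2$ for $i\in I$. Given $\mathcal F$, these points are independent with a common law $\eta$. By {\em ii)}, the image of $\mu_t-\nu$ under $\Psi$ is $\rho+\sum_{i\in I}\delta_{z_i}$, where $\rho$ is $\mathcal F$-measurable. Since $\Psi$ is 2-Lipschitz, the norm of this image is at most $2\|\mu_t-\nu\|_R$.

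Let $(z_i')$ be a conditionally independent copy of $(z_i)$. The triangle inequality, symmetry, and Jensen's inequality give, in turn,
\begin{align*}
4\,\E\|\mu_t-\nu\|_R&\ge\E\Big\|\sum_{i\in I}(\delta_{z_i}-\delta_{z_i'})\Big\|_R=\E\Big\|\sum_{i\in I}\epsilon_i(\delta_{z_i}-\delta_{z_i'})\Big\|_R\\
&\ge\E\Big\|\sum_{i\in I}\epsilon_i(\delta_{z_i}-\eta)\Big\|_R\ge\E\Big\|\sum_{i\in I}\epsilon_i\delta_{z_i}\Big\|_R-R\sqrt n .
\end{align*}
The last step uses $\|\eta\|_R\le R$ and $\E|\sum_{i\in I}\epsilon_i|\le\sqrt n$.

Let $N_z$ count the $i\in I$ with $z_i=z$, and let $S_z$ be the sum of their signs. Given $I$ and the $z_i$, the variables $S_z$ are independent and symmetric. By Khintchine's inequality, the conditional mean of $|S_z|$ is at least $c\sqrt{N_z}$. Lemma~\ref{l:gridlow}, applied conditionally with weights $|S_z|$, yields
\[
\E\Big\|\sum_{i\in I}\epsilon_i\delta_{z_i}\Big\|_R\ge c\,\ell\sqrt{\log M}\ \E\sum_z\sqrt{N_z}.
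\]
Counting pairs of robots that start in a common plateau gives $\E\sum_zN_z^2\le n+n\ell^2/4\le n\ell^2$. By H\"older's inequality and {\em iii)},
\[
\E\sum_z\sqrt{N_z}\ge\frac{(\E\sum_zN_z)^{3/2}}{(\E\sum_zN_z^2)^{1/2}}\ge\frac{cn}{\ell}.
\]
Combining the three displays proves the lemma. \qed

The imbalance found in Lemma~\ref{l:snap} must soon be removed by motion, or else many robots remain unfinished. Applying this in disjoint time windows gives the tradeoff.

\begin{lemma}\label{l:windows}
Let $v\ge1$ and $0<\lambda\le1$. If an admissible strategy is local at $(t,100vt)$ for every $t\ge1$, then
\[
\E[D+\lambda T]=\Omega\Big(\frac{n\log n}{\sqrt{\log(2v/\lambda)}}\Big).
\]
\end{lemma}
\pf If $n$ is bounded or $v/\lambda>n^{1/10}$, the claim follows from $D\ge D^*$. Otherwise, choose an even $M\in[4v/\lambda,8v/\lambda]$ and set, for $j\ge0$,
\[
\beta=400vM^2,\qquad t_j=\beta^j,\qquad R_j=100vMt_j=\frac{t_{j+1}}{4M}.
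\]
Let $D^{(j)}$ be the total distance traveled during $[t_j,t_{j+1}]$. For a 1-Lipschitz $f$ with $|f|\le R_j$,
\[
\int f\,d(\mu_{t_j}-\nu)=\sum_i\big[f(x_i(t_j))-f(x_i(t_i^f))\big].
\]
If $t_i^f\le t_{j+1}$, the $i$th term is at most the distance that $a_i$ travels in this window. Otherwise it is at most $2R_j$. Hence
\[
\|\mu_{t_j}-\nu\|_{R_j}\le D^{(j)}+\frac{t_{j+1}}{2M}\,|\{i:t_i^f>t_{j+1}\}| .
\]
For each $i$, the numbers $t_{j+1}$ that are smaller than $t_i^f$ sum to at most $2t_i^f$. Therefore
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\|\mu_{t_j}-\nu\|_{R_j}\le D+T/M\le D+\lambda T .
\end{equation}
At least $\log n/(4\log\beta)$ indices have $t_j\le n^{1/4}$, and for these $R_j\le800n^{9/20}$. When $n$ is large, Lemma~\ref{l:snap} shows that each of them contributes at least $cn\sqrt{\log M}$ to the expectation of \eqref{eq:sum}. Both $\log\beta$ and $\log M$ are $\Theta(\log(2v/\lambda))$, and the claim follows. \qed

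\subsection{Establishing Locality}
Fix a run of a strategy in the range model. A {\em chain} is a sequence $(p_0,u_0),\ldots,(p_k,u_k)$ of places and times, with $k\ge0$ and $0\le u_0\le\cdots\le u_k$, such that
\begin{equation}\label{eq:chain}
|p_j-p_{j-1}|\le r+u_j-u_{j-1}\qquad(1\le j\le k),
\end{equation}
and such that some robot is at $p_j$ at time $u_j$ for each {\em inner} index $0<j<k$. Consecutive terms of a chain again form a chain.

Fix $t$ and $\ell$. A pair $(p,u)$ with $u\le t$ is {\em exposed} if some chain starts at $(p,u)$ and ends outside $\Pi$ at a time at most $t$. Three properties follow directly from the definition.
\begin{enumerate}
\item[(E1)] If $(p,u)$ is not exposed, then $p\in\Pi$.
\item[(E2)] If $(p',u')$ is exposed and $|p-p'|\le u'-u$, then $(p,u)$ is exposed.
\item[(E3)] If $(x_i(u),u)$ is exposed and $|p-x_i(u)|\le r$, then $(p,u)$ is exposed.
\end{enumerate}

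The exposed set is defined by the run, so it could itself reveal something about the unexposed robots. The next lemma rules this out. It plays the role that the stopping-set property plays for point processes \cite{Zuy99}.

\begin{lemma}\label{l:stop}
Fix the targets and the seed. Suppose that some robots that start at unexposed places are given new starting places that are also unexposed in the original run. Then the two runs have the same exposed set. Moreover, $\Psi(x_i(t))$ is the same in both runs for every robot whose starting place was not changed. Finally, $\Psi(x_i(t))=\Psi(x_i(0))$ for every robot that starts at an unexposed place.
\end{lemma}
\pf Let $\mathcal E$ be the exposed set of the original run. We claim that a robot that is in $\mathcal E$ at time $u$ in {\em either} run has the same history up to time $u$ in both runs.

The claim holds just before the round at time zero, because the relocated robots are outside $\mathcal E$ in both runs. Assume that it holds just before some round, and consider a robot that is in $\mathcal E$ at that round. It has the same position in both runs. By (E3), each of its neighbors in either run is in $\mathcal E$. Such a neighbor therefore has the same position and history in both runs. Repeating this step shows that the robot's whole component is the same in both runs, with the same histories. The claim thus holds just after the round. By (E2), a robot that is in $\mathcal E$ at any time up to the next round was in $\mathcal E$ at the present one. It has therefore selected the same path in both runs. This proves the claim by induction.

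Now consider a chain of the original run that ends outside $\Pi$ by time $t$. Its inner points lie in $\mathcal E$, so by the claim it is also a chain of the new run. Conversely, take such a chain of the new run, and argue backward from its end. Suppose that its tail from an inner index $j$ is a chain of the original run, as is trivially true for $j=k-1$. Then $(p_j,u_j)\in\mathcal E$, so the robot found there in the new run is also there in the original run. The tail from $j-1$ is then a chain of the original run. Hence the two exposed sets coincide.

By (E2), a robot that starts outside $\mathcal E$ stays outside it up to time $t$. By (E1) and continuity, it stays in one plateau. This proves the last assertion, and also the middle one for robots that start outside $\mathcal E$. For any other robot, let $u^*$ be the supremum of the times at which it is in $\mathcal E$. By the claim, $u^*$ and the path on $[0,u^*]$ are the same in both runs. If $u^*<t$, both paths lie in the closed set $\Pi$ throughout $[u^*,t]$, so they end in the same plateau. \qed

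It remains to show that many starting places are unexposed. A {\em cell} is a nonempty set $(p+[0,1)^2)\cap Q$ with $p\in\mathbb Z^2$, and we call $p$ its corner. There are at most $4n$ cells. A cell is {\em slow} if, for each $u\in\{1,2,4,\ldots\}$, every chain that starts in the cell at time zero and ends by time $u$ ends within distance $6u$ of $p$. Otherwise the cell is {\em fast}.

\begin{lemma}\label{l:fast}
For an admissible strategy with $r\le1/100$ and $\E[T]<\infty$, the expected number of fast cells is at most $Cr(n+\E[T])$.
\end{lemma}
\pf If $r=0$, every cell is slow by \eqref{eq:chain}, so assume $r>0$. Take a fast cell with corner $p$, and let $u$ be the least value for which the condition fails. Cut a violating chain at its first point farther than $6u$ from $p$. If $u\ge2$, also delete all terms that precede the last one with time at most $u/2$. The remaining chain starts within $3u$ of $p$. This is clear for $u=1$ and follows from minimality for $u\ge2$.

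Choose a robot at each inner index. If one robot is chosen at two indices $j<j'$, delete the terms $j+1,\ldots,j'$. The speed limit ensures that \eqref{eq:chain} still holds. We may thus assume that the chain has $m$ inner points, occupied by distinct robots. Summing \eqref{eq:chain} gives $3u<(m+1)r+u$, whence $mr\ge u$. All $m$ robots start within $7u$ of $p$. The polygonal path from $p$ through the points of the chain has length at most $4u+(m+1)r\le6mr$.

If $u\ge2$, the inner times exceed $u/2$. Those of the $m$ robots that have $t_i^f\le u/2$ are then met at distinct targets. Consequently, one of the following holds.
\begin{enumerate}
\item[(a)] At least $1/r$ robots start within distance $7$ of $p$.
\item[(b)] For some $u\in\{2,4,\ldots\}$, at least $u/(2r)$ robots with $t_i^f>u/2$ start within $7u$ of $p$.
\item[(c)] For some $k\ge1$, a path from $p$ of length at most $12kr$ visits $k$ distinct targets.
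\end{enumerate}

A disc of radius $7u$ contains at most $225u^2$ integer points. So (a) holds for at most $225rn$ cells, and (b) holds for at most
\[
\sum_{u=2,4,\ldots}450\,ru\,|\{i:t_i^f>u/2\}|\le1800\,rT
\]
cells. For (c), note that the set of $(w_1,\ldots,w_k)\in(\mathbb R^2)^k$ with $\sum_j|w_j|\le d$ has volume $(2\pi)^kd^{2k}/(2k)!$. There are at most $n^k$ ordered $k$-tuples of distinct targets, each with density at most $n^{-k}$. Using $(2k)!\ge(2k/e)^{2k}$, we bound the probability of (c) for a given cell by
\[
\sum_{k\ge1}\frac{(2\pi)^k(12kr)^{2k}}{(2k)!}\le\sum_{k\ge1}(1700r^2)^k\le Cr .
\]
Adding the three contributions proves the lemma. \qed

\begin{theorem}\label{t:lower}
There is an absolute constant $c_0>0$ with the following property. In the range model, every admissible strategy with $\rc\E[T_n]\le c_0$ satisfies
\[
\E[D_n+\lambda T_n]=\Omega\Big(\frac{\sqrt n\,\log n}{\sqrt{\log(2/\lambda)}}\Big)\qquad\text{for all }0<\lambda\le1 .
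\]
This holds for every $\rs$, and so even when all targets are known at the start.
\end{theorem}
\pf We may assume that $\E[T]$ is finite. In rescaled units, the hypothesis reads $r\E[T]\le c_0n$. Since $\E[T]\ge\E[D^*]\ge cn$, it also gives $r\le Cc_0$. For small $c_0$, Lemma~\ref{l:fast} then bounds the expected number of fast cells by $Cc_0n$. By Lemma~\ref{l:windows} with $v=1$, it suffices to prove locality at $(t,\ell)$ for $t\ge1$ and $\ell=100t$.

Let $U$ be the union of the cells that contain no place exposed at time zero, and let $I=\{i:x_i^0\in U\}$. Let $\mathcal F$ be generated by $Y^0$, the seed, $U$, $I$, and $(x_i^0)_{i\notin I}$. Fix the targets, the seed, and one of the finitely many possible values $(U_0,I_0)$ of $(U,I)$. By Lemma~\ref{l:stop}, the event $\{U=U_0,I=I_0\}$ is unchanged when the points $x_i^0$, $i\in I_0$, are moved within $U_0$. This event is therefore the product of $U_0^{I_0}$ with a set in the other coordinates, which proves {\em i)}. Lemma~\ref{l:stop} also gives {\em ii)}.

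Call a cell {\em central} if each coordinate of its corner is within $\ell/8$ of $\ell\mathbb Z$. A chain that leaves a slow cell at time zero and ends by time $t$ ends within $12t\le\ell/8$ of the corner. Every slow central cell is thus contained in $U$. The central cells cover $([0,\ell/8]+\ell\mathbb Z)^2\cap Q$, so they hold at least $n/64$ robots in expectation.

If $N_q$ robots start in cell $q$, then $\E\sum_qN_q^2\le2n$. By the Cauchy--Schwarz inequality, the expected number of robots in fast cells is at most $(2n\cdot Cc_0n)^{1/2}$. This is below $n/128$ for small $c_0$, which proves {\em iii)}. \qed

{\bf Remark.} The proof also bounds progress at each individual time. We always have $\|\mu_t-\nu\|_R\le2R\,|\{i:t_i^f>t\}|$. Under the hypothesis of Theorem~\ref{t:lower}, Lemma~\ref{l:snap} with $M=4$ therefore shows that $\Omega(n/t)$ robots are unfinished in expectation at every rescaled time $1\le t\le c\sqrt n$.

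\subsection{The Cost of Finding the Targets}
The dependence on $\rs$ comes from the standard area argument for search problems.

\begin{lemma}\label{l:sense}
In either communication model, every admissible strategy has $\E[D]=\Omega(n/s)$.
\end{lemma}
\pf For $s>1/4$, use $D\ge D^*$. For $s\le1/4$, condition on everything except $y_1^0$, and run the strategy with $y_1^0$ invisible. Let $A$ be the region sensed while the total distance is at most $d=n/(8s)$. Then $|A|\le n\pi s^2+2sd\le n/2$, so $y_1^0\notin A$ with probability at least $1/2$. In that case the true run agrees with the auxiliary run during this period, and no robot reaches $y_1^0$ in it. Hence $D\ge d$. \qed

\section{Hierarchical Strategies for $\rc\ge0$: Distance and Time Guarantees}\label{sec:hier}
We now refine the hierarchical rendezvous strategies of \cite{YCV15}. In this section, robots need to communicate only when they meet. The branching factor $b$ of the hierarchy will trade distance against time.

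Since extra information can be ignored, we replace $s$ by $\min\{s,1\}$. This adds only $O(n)$ to a term $n/s$. Rounds occur at integer rescaled times. Each step of a strategy receives a fixed time slot that is long enough for its worst case, which keeps the robots synchronized.

A square of side $\ell\ge1$ can be sensed completely along a back-and-forth path of length $O(\ell^2/s)$. Suppose that $k$ robots at a vertex of the square divide this path equally and then return. We call this a {\em sweep}. It takes
\begin{equation}\label{eq:sweep}
\text{time }O\big(\ell+\ell^2/(ks)\big)\quad\text{and total distance }O\big(k\ell+\ell^2/s\big).
\end{equation}
Our first lemma allows us to disregard rare failures.

\begin{lemma}\label{l:audit}
Suppose that a strategy completes the task by a fixed time $t_0=O(n/s)$ on an event $\mathcal G$ of probability at least $1-1/n$. Then some admissible strategy has expected distance at most $\E[D\mathbf 1_{\mathcal G}]+O(n/s)$ and expected completion time at most $\E[T\mathbf 1_{\mathcal G}]+O(n/s)$.
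\end{lemma}
\pf At time $t_0$, the robots that stand on targets stay there, and all others walk to the origin. Robot $a_1$ then sweeps $Q$. It next visits the origin and all targets, pausing for one round at each. Visiting the targets in strips of unit width takes time $O(n)$. Now $a_1$ knows where every robot is. If all targets were occupied at time $t_0$, it returns to its own target. Otherwise, it repeats the tour and hands out a complete assignment, which the robots carry out.

In every case the task ends by time $O(n/s)$. On $\mathcal G$, only $a_1$ incurs an extra cost. Off $\mathcal G$, both totals are $O(n^2/s)$, which contributes $O(n/s)$ to the expectations. \qed

For bounded $n$, the same procedure with $t_0=0$ costs $O(1/s)$ and proves all upper bounds below. We therefore assume from now on that $n$ exceeds a large absolute constant.

A length is {\em dyadic} if it equals $2^{-k}L$ for an integer $k\ge0$. For dyadic $\ell$, the square $Q$ is partitioned into {\em $\ell$-squares}, and the {\em corner} of such a square is its lower left vertex. The strategy has three parameters:
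\begin{enumerate}
\item[{\em i)}] a dyadic length $H$ with $\log^5n\le H\le L$;
\item[{\em ii)}] a power of two $b$ with $2\le b\le H$;
\item[{\em iii)}] a set $K\subset Q$, called the {\em corridor}, whose robots and targets take no part in the strategy.
\end{enumerate}
Let $\ell_0$ be the dyadic length in $[(\log n)^{1/4},2(\log n)^{1/4})$. The corridor is either empty or is the union of the strips of width $\kappa$ along the left and bottom sides of all $H$-squares, for a dyadic $\kappa\in[\ell_0,H/2]$. It will supply the relays in Section~\ref{sec:near}.

Define $\ell_j=b_j\ell_{j-1}$, where $b_j$ is the largest power of two not exceeding $\min\{b,\ell_{j-1},H/\ell_{j-1}\}$. Stop at the index $h$ with $\ell_h=H$. At most $\log H/\log b$ levels have $b_j=b$. The levels $j<h$ with $b_j<b$ form an initial segment along which $b_{j+1}\ge b_j^2$. It follows that
\begin{equation}\label{eq:levels}
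\sum_{j=1}^h\sqrt{\log b_j}=O\Big(\frac{\log H}{\sqrt{\log b}}\Big),\qquad\sum_{j=1}^hb_j=O\Big(\frac{b\log H}{\log b}\Big).
\end{equation}
Let $j_*$ be the first index with $\ell_j\ge\log^2n$, and put $w=\ell_{j_*}$. Then $w<\log^4n$, so $j_*<h$. The robots with labels at most $\lceil n/w\rceil$ are {\em scouts}. They are held back to search the few places missed by the first sweep.

The robots and targets {\em of} a square are those that start in it and outside $K$. They are {\em free} until they are matched. A target is {\em found} once a square containing it has been swept. Strategy~\ref{s:hier} gives the details, with ties broken by a fixed rule.

\begin{algorithm}
\KwIn{parameters $H$, $b$, $K$}
\KwResult{a partial assignment, with the free robots at the corners of the $H$-squares}
\BlankLine
each robot outside $K$ walks to the corner of its $\ell_0$-square; if the square has at least $\ell_0^2/2$ robots, then $\lceil\ell_0^2/2\rceil$ of them sweep it\;
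\For{$j=0,\ldots,h$, and all $\ell_j$-squares $B$ in parallel}{
{\em Report} (if $j\ge1$): each $\ell_{j-1}$-square in $B$ that has free robots sends one of them to the corner of $B$; these messengers share one round and walk back\;
{\em Match}: declare {\em exempt} the free robot of $B$ with the largest label, the targets not yet found, and, if $j\le j_*$, the scouts; among the other free robots and targets of $B$, compute a shortest matching of maximum cardinality; matched robots go straight to their targets\;
{\em Regroup}: the robots of $B$ that remain free walk to its corner\;
{\em Search} (if $j=j_*$): if $B$ has at least $w/8$ free robots, then $\lceil w/8\rceil$ of them sweep $B$\;
}
\caption{{\sc Timed Hierarchical Matching}}\label{s:hier}
\end{algorithm}

Every square that has a robot retains a free one. By induction, after the Report step each free robot of $B$ knows all free robots and all found free targets of $B$. These robots can therefore compute the same matching.

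Let $\mathcal G$ be the event that every $w$-square not contained in $K$ has at least $w/8$ scouts. Such a square has area at least $w^2/4$ outside $K$, so it has at least $w/4$ scouts in expectation. The Chernoff bound gives $\mathbf P(\mathcal G^c)\le ne^{-w/32}\le1/(2n)$. On $\mathcal G$, all targets outside $K$ are found by the end of level $j_*$. We write $\EG[Z]$ for $\E[Z\mathbf 1_{\mathcal G}]$.

Let $\xi_B$ be the number of robots of a square $B$ minus the number of its targets. For distinct $\ell$-squares and real coefficients $a_B$, the sum $\sum_Ba_B\xi_B$ consists of $n$ independent centered terms, one for each pair $(x_i^0,y_i^0)$. Hence
\begin{equation}\label{eq:cov}
\E\Big[\Big(\sum_Ba_B\xi_B\Big)^2\Big]\le2\ell^2\sum_Ba_B^2 .
\end{equation}

\begin{lemma}\label{l:free}
Let $e_j$ count the robots and targets that are exempt at level $j$, and let $F_j$ count those that are free after level $j$. Then $\EG[e_j]$ and $\EG[F_j]$ are both $O(n/\ell_j)$.
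\end{lemma}
\pf At most $n/\ell_j^2$ robots are exempt because they have the largest label. For $j>j_*$, nothing else is exempt on $\mathcal G$. For $j\le j_*$, there are at most $2n/w$ scouts. An $\ell_0$-square outside $K$ is left unswept with probability at most $e^{-\ell_0^2/8}\le1/w$, independently of the targets. So at most $n/w$ targets are exempt in expectation. As $\ell_j\le w$ in this case, the first bound follows.

Let $e_B$ be the number of exempt points of an $\ell_j$-square $B$. After the Match step, either all free robots of $B$ or all of its free targets are exempt. The two counts differ by $\xi_B$, so their sum is at most $|\xi_B|+2e_B$. By \eqref{eq:cov}, $\E|\xi_B|\le\sqrt2\,\ell_j$. Summing over the $n/\ell_j^2$ squares gives the second bound. \qed

\begin{lemma}\label{l:cost}
Let $D'$ be the total distance prescribed by Strategy~\ref{s:hier}, including the trips to assigned targets. Let $W$ be the sum of the times at which its robots are matched, counting the end time of the strategy for those that remain free. Then
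\begin{align}
\EG[D']&=O\Big(n\ell_0+\frac ns+n\sum_{j=1}^h\sqrt{\log b_j}\Big),\label{eq:dist}\\
\EG[W]&=O\Big(n\ell_0+\frac ns+n\sum_{j=1}^hb_j\Big).\label{eq:wait}
\end{align}
The strategy ends at a fixed time $O(H+w/s)$.
\end{lemma}
\pf By \eqref{eq:sweep}, the first line of the strategy, level zero, and the Search step together cost distance $O(n\ell_0+n/s)$. At a level $j\ge1$, the messengers travel $O(n\ell_j/\ell_{j-1}^2)$, which is $O(n)$ because $b_j\le\ell_{j-1}$. Regrouping costs $O(\ell_jF_j)$, whose expectation on $\mathcal G$ is $O(n)$.

For the Match step in $B$, let $q$ range over the $\ell_{j-1}$-squares in $B$, and let $o_q$ and $o_B$ denote corners. Add $|\xi_B|$ dummy points at $o_B$ to equalize the numbers of free robots and free targets. The free robots of $q$ stand at $o_q$, its free targets lie within $\sqrt2\,\ell_{j-1}$ of $o_q$, and the two counts differ by $\xi_q$. By \eqref{eq:kr}, some perfect matching has length at most
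\[
\sup_f\sum_q\xi_qf(o_q)+\sqrt2\,\ell_{j-1}\cdot(\text{number of free targets of }B),
\]
where $f$ is 1-Lipschitz and $f(o_B)=0$. By \eqref{eq:cov} and Lemma~\ref{l:gridup}, rescaled to spacing $\ell_{j-1}$, the supremum has expectation $O(\ell_j^2\sqrt{\log b_j})$.

Delete the pairs that contain a dummy or an exempt point. What remains extends to a matching of maximum cardinality on the nonexempt points by adding at most $|\xi_B|+e_B$ pairs, each of length at most $\sqrt2\,\ell_j$. Summing over $B$ and using Lemma~\ref{l:free}, we find that the Match step costs $O(n\sqrt{\log b_j})$ in expectation on $\mathcal G$. This proves \eqref{eq:dist}.

Let $\theta_j$ be the time of the Match step at level $j$. The schedule does not wait for matched robots to arrive. By \eqref{eq:sweep},
\[
\theta_j=O(\ell_j+1/s)\ \text{ for }j\le j_*,\qquad\theta_j=O(\ell_j+w/s)\ \text{ for }j>j_*,
\]
and the strategy ends at time $O(H+w/s)$. Therefore
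\[
W\le n\theta_0+\sum_{j=1}^h\theta_jF_{j-1}+O(H+w/s)F_h .
\]
The sums $\sum_{j\ge1}1/\ell_{j-1}$ and $\sum_{j>j_*}w/\ell_{j-1}$ are both at most two. Lemma~\ref{l:free} now gives \eqref{eq:wait}. \qed

\begin{theorem}\label{t:hier}
Let $\rc\ge0$ and $\rs>0$, and let $b$ be a power of two with $2\le b\le\sqrt n$. Some admissible strategy satisfies both
\[
\E[D_n]=O\Big(\frac{\sqrt n\,\log n}{\sqrt{\log b}}+\frac1{\rs}\Big)\quad\text{and}\quad\E[T_n]=O\Big(\frac{b\sqrt n\,\log n}{\log b}+\frac1{\rs}\Big).
\]
\end{theorem}
\pf Run Strategy~\ref{s:hier} with $H=L$ and $K=\emptyset$. On $\mathcal G$, exactly one robot and one found target remain free, and this robot walks to that target. Thus $D\le D'+\sqrt2L$. Each robot goes straight to its target once it is assigned, so $T\le W+D$. Apply Lemma~\ref{l:cost}, \eqref{eq:levels}, and Lemma~\ref{l:audit}, and divide by $L$. \qed

\section{Near Optimal Strategies}\label{sec:near}
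Theorem~\ref{t:lower} leaves room for a better strategy once a total time of order $1/\rc$ is available. We now show that this amount of time suffices to build a global network.

\subsection{A Temporary Relay Network}
In rescaled units, a connected line needs about $1/r$ robots per unit length. It can draw them from a strip of width $O(1/r)$. If the lines are a distance $H$ apart, they occupy a fraction $O(1/(rH))$ of the robots. These robots must wait for a time of order $H$ while the hierarchy brings its leftover robots to the lines. The total waiting time is then $O(n/r)$ for any $H$, and a large $H$ makes the extra distance small.

Suppose first that $n^{-1/5}\le r\le(\log n)^{-1/4}$. Choose dyadic lengths $\kappa$, $w'$, $H$ and a power of two $b$ with
\begin{equation}\label{eq:param}
\kappa\in\Big[\frac8r,\frac{16}r\Big),\qquad\frac{w'}{\kappa\log n}\in[1,2),\qquad\frac H{\kappa^2\log^5n}\in[1,2),\qquad b\in\Big[\frac1r,\frac2r\Big).
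\end{equation}
For large $n$, these values meet the requirements of Section~\ref{sec:hier}, and $\log H/\log b=O(1)$. Let $K$ be the corridor of width $\kappa$.

\begin{algorithm}
\KwIn{parameters as in \eqref{eq:param}}
\KwResult{a complete assignment, with probability at least $1-1/n$}
\BlankLine
the robots outside $K$ run Strategy~\ref{s:hier}\;
meanwhile, for each $w'$-square $B$ that meets $K$, the robots that start in $B\cap K$ gather at the corner of $B$; if they number at least $k=\lceil\kappa w'/2\rceil$, then $k$ of them sweep $B$ and take equally spaced posts around its boundary\;
when both procedures have ended, all unmatched robots share one round, compute an optimal assignment to all unmatched targets, and go straight to their targets\;
\caption{{\sc Hierarchical Matching with Relays}}\label{s:relay}
\end{algorithm}

\begin{theorem}\label{t:relay}
For all $\rc>0$ and $\rs>0$, some admissible strategy satisfies both
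\begin{align*}
\E[D_n]&=O\Big(\sqrt{n\log n}+\frac1{\rs}\Big),\\
\E[T_n]&\le\E[D_n^*]+C\Big(\sqrt n\,(\log n)^{1/4}+\frac1{\rc}+\frac1{\rs}\Big).
\end{align*}
\end{theorem}
\pf If $r<n^{-1/5}$, use Theorem~\ref{t:hier} with the largest power of two $b\le n^{1/5}$. If $r>(\log n)^{-1/4}$, use the strategy for $r=(\log n)^{-1/4}$. It remains to analyze Strategy~\ref{s:relay} in the range for which it was defined.

A $w'$-square that meets $K$ has area at least $\kappa w'\ge64\log n$ inside $K$. By the Chernoff bound, all these squares have enough robots with probability at least $1-1/(2n)$. We work on the intersection of this event with $\mathcal G$, and all expectations below are restricted to it.

The boundaries of the $w'$-squares that meet $K$ form a connected set $\Gamma$, which contains the corner of every $H$-square. Consecutive posts are at most $4w'/k\le8/\kappa\le r$ apart along each boundary. The closed discs of radius $r/2$ about the posts therefore cover $\Gamma$, so the posts form a connected communication graph. At the last step, every unmatched robot stands on $\Gamma$ and belongs to the same component. The posted robots know the targets in $K$, and the free robots of Strategy~\ref{s:hier} know all other unmatched targets. The last step can thus be carried out, and it completes the task.

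Let $D''$ be the total distance of all trips other than those of the last step. The corridor holds at most $2n\kappa/H$ robots in expectation. Apart from the sweeping paths, whose total length is $O(n/s)$, each of them travels $O(w')$. Since $\kappa w'\le H$, \eqref{eq:dist} and \eqref{eq:levels} give
\begin{equation}\label{eq:dpp}
\E[D'']=O\big(n\ell_0+n/s+n\sqrt{\log(2/r)}\big).
\end{equation}

Let $z_i$ be the target of $a_i$ if it was matched before the last step, and its position at that step otherwise. Then $\sum_i|z_i-x_i^0|\le D''$. In the sum $\sum_if(z_i)-\sum_if(y_i^0)$, the pairs that are already matched cancel. Applying \eqref{eq:kr} to the unmatched points and then to the original points shows that the last assignment has length at most $D^*+D''$. Hence
\begin{equation}\label{eq:two}
D\le D^*+2D'' .
\end{equation}

By Lemma~\ref{l:cost} and \eqref{eq:sweep}, the last step takes place at a fixed time $O(H+(\log^4n)/s)$. It involves $O(n\kappa/H)$ robots in expectation, so their departure times sum to $O(n/r+n/s)$. By \eqref{eq:wait} and \eqref{eq:levels}, the departure times of the other robots sum to $O(n\ell_0+n/s+n/r)$ in expectation. The total $T$ is at most $D$ plus the sum of all departure times. Both bounds now follow from \eqref{eq:dpp}, \eqref{eq:two}, and Lemma~\ref{l:audit}. \qed

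\subsection{The Optimal Tradeoff}
We can now solve Problem~\ref{p:main} up to constant factors.

\begin{theorem}\label{t:main}
Let $n\ge2$ robots and $n$ targets be independent and uniform in the unit square. In the range model, uniformly over $\rc\ge0$, $\rs>0$, and $0<\lambda\le1$,
\begin{equation}\label{eq:main}
J_\lambda=\Theta\Big(\sqrt{n\log n}+\frac1{\rs}+\min\Big\{\frac\lambda{\rc},\ \frac{\sqrt n\,\log n}{\sqrt{\log(2/\lambda)}}\Big\}\Big).
\end{equation}
In particular, the infimum of $\E[T_n]$ over admissible strategies is
\begin{equation}\label{eq:time}
\Theta\Big(\sqrt{n\log n}+\frac1{\rs}+\min\Big\{\frac1{\rc},\ \sqrt n\,\log n\Big\}\Big).
\end{equation}
\end{theorem}
\pf Theorem~\ref{t:akt} and Lemma~\ref{l:sense} give the first two terms of the lower bound. If $\rc\E[T_n]>c_0$, then $\lambda\E[T_n]>c_0\lambda/\rc$. Otherwise Theorem~\ref{t:lower} applies. This gives the third term.

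For the upper bound, Theorem~\ref{t:relay} attains \eqref{eq:main} with the first entry of the minimum. For the second entry, use Theorem~\ref{t:hier} with the largest power of two $b\le\min\{2/\lambda,\sqrt n\}$. Then $\lambda b\le2$ and $\log b\ge\frac12\log\min\{2/\lambda,\sqrt n\}$, which gives the required bound. Setting $\lambda=1$ yields \eqref{eq:time}. \qed

\begin{corollary}\label{c:threshold}
In the range model, let the radii depend on $n$, and put
\[
\vartheta_n=\min\{\rc,\rs\}\sqrt{n\log n}.
\]
As $n\to\infty$, the ratio $\inf\E[T_n]/\E[D_n^*]$ is bounded if and only if $\liminf\vartheta_n>0$. It tends to one if $\vartheta_n\to\infty$. It is $\Theta(\sqrt{\log n})$ if $\rc\le1/(\sqrt n\log n)\le\rs$.
\end{corollary}
\pf The first and third statements follow from \eqref{eq:time} and Theorem~\ref{t:akt}. The second follows from Theorem~\ref{t:relay}. \qed

The next corollary explains why the nearly distance-optimal rendezvous strategy of \cite{YCV15} is slow. At short range, every strategy that is within a constant factor of the optimal distance loses a power of $n$ in time.

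\begin{corollary}\label{c:poly}
In the range model, suppose that $\rc\le1/n$ and $\rs\ge1/\sqrt n$. There are absolute constants $c,C,A_0$ such that, for every fixed $A\ge A_0$ and all sufficiently large $n$,
\[
n^{1/2+c/A^2}\le\inf\big\{\E[T_n]:\ \E[D_n]\le A\,\E[D_n^*]\big\}\le n^{1/2+C/A^2}.
\]
\end{corollary}
\pf Fix $0<\gamma\le1/4$ and put $\lambda=n^{-\gamma}$. For large $n$, \eqref{eq:main} gives $J_\lambda=\Theta(\gamma^{-1/2}\E[D_n^*])$. If $\gamma=c/A^2$ with $c$ small, then $J_\lambda\ge2A\,\E[D_n^*]$. A strategy within the distance budget must then have $\E[T_n]\ge An^\gamma\E[D_n^*]\ge n^{1/2+\gamma}$.

Now take $\gamma=C/(2A^2)$ with $C$ large, and choose $A_0$ so that $\gamma\le1/4$. Then $J_\lambda<A\,\E[D_n^*]$. A strategy that nearly attains $J_\lambda$ meets the distance budget and has $\E[T_n]\le An^\gamma\E[D_n^*]\le n^{1/2+2\gamma}$. \qed

\subsection{Handling a Finite Signal Speed}
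The relays of Strategy~\ref{s:relay} are effective because messages cross a component without delay. We finally remove this idealization, and at the same time remove all limits on range.

\begin{theorem}\label{t:signal}
Let $n\ge2$ robots and $n$ targets be independent and uniform in the unit square. In the signal model, uniformly over $v\ge1$, $\rs>0$, and $0<\lambda\le1$,
\[
J_\lambda=\Theta\Big(\sqrt{n\log n}+\frac1{\rs}+\frac{\sqrt n\,\log n}{\sqrt{\log(2v/\lambda)}}\Big).
\]
\end{theorem}
\pf For the lower bound, fix $t\ge1$ and $\ell=100vt$. Now call $(p,u)$ exposed if some point outside $\Pi$ is within distance $v(t-u)$ of $p$. This set is deterministic and satisfies (E1) and (E2). A signal received at an exposed point was sent from an exposed point. Consider two runs that differ only by relocations among unexposed starting places. Induction over the rounds shows that a robot at an exposed point in either run has the same history in both. The last paragraph of the proof of Lemma~\ref{l:stop} then applies without change.

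Define $U$, $I$, and $\mathcal F$ as in the proof of Theorem~\ref{t:lower}. Conditions {\em i)} and {\em ii)} follow as they did there. Because $\ell/8+1+vt\le\ell/4$, every central cell lies in $U$, and {\em iii)} holds as well. Every admissible strategy is thus local at $(t,100vt)$ for all $t\ge1$. Theorem~\ref{t:akt} and Lemmas~\ref{l:windows} and~\ref{l:sense} give the lower bound.

For the upper bound, use the strategy of Theorem~\ref{t:hier} with the largest power of two $b\le\min\{2v/\lambda,\sqrt n\}$. Replace each Report step by a wait of length $O(1+\ell_j/v)$, during which the free robots of $B$ receive one another's histories. The bound \eqref{eq:dist} is unaffected. For $j\ge1$, the term $\ell_j$ in the estimate for $\theta_j$ becomes $\ell_{j-1}+\ell_j/v$. The sum in \eqref{eq:wait} is therefore replaced by $\sum_j(1+b_j/v)$. Since $\lambda(1+b_j/v)\le3=O(\sqrt{\log b_j})$, the quantity $\lambda\EG[W]$ also obeys the bound in \eqref{eq:dist}. Lemma~\ref{l:audit} and \eqref{eq:levels} complete the proof. \qed

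{\bf Remark.} When all targets are known, Theorem~\ref{t:signal} shows that a bounded ratio for $\E[T_n]$ is possible if and only if $v$ grows at least as fast as some positive power of $n$. For fixed $v$, the hierarchy with $b=2$ has the optimal order of completion time. This is a timed version of the quad-merging scheme suggested in \cite{YCV15}.

\section{Conclusion and Discussions}\label{sec:con}
For uniformly random robots and targets in a square, we have determined the order of the best weighted sum of expected distance and expected completion time, for all communication and sensing radii. Two designs suffice to attain it: a hierarchy with a suitable branching factor, and the same hierarchy cut short by a temporary relay network. No other strategy improves on the better of the two by more than a constant factor. We close with the questions that our proofs do not settle.

\subsubsection*{Behavior at the threshold} Corollary~\ref{c:threshold} characterizes a bounded ratio, but its condition for a ratio tending to one is only shown to be sufficient. We do not know the limiting ratio when $\vartheta_n$ tends to a positive constant. We also do not know whether, at $\rc=0$, an expected distance of $(1+o(1))\E[D_n^*]$ forces $\E[T_n]\ge n^{1-o(1)}$.

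\subsubsection*{Leading constants} Our constants are not optimized, and we make no claim about performance at moderate $n$. The control problem used in \cite{AGGT26} to identify the matching constant suggests looking for a time-dependent analogue that would give the leading constant of $J_\lambda$.

\subsubsection*{Weaker robots} The lower bounds remain valid if labels, clocks, memory, or bandwidth are restricted. The upper bounds use labels, a common clock, knowledge of $n$, and long messages. It would be useful to know which of these can be given up without changing \eqref{eq:main}. It also remains to find the exact order when range and signal speed are limited at the same time.

\end{document}
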